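\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{A short convergence proof for an inexact proximal point method\\ for variational inequalities on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the convergence theorem of Bento, Ferreira and Papa Quiroz for an inexact proximal point method on Hadamard manifolds. One inequality controls the enlargement of the vector field, the absolute error and the relative error at the same time. One normalized passage to the limit then produces a solution. The proof uses only the definitions, compactness and the comparison law of cosines. In particular, it needs no boundedness, sum or resolvent theorem for monotone vector fields.
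\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Much of the theory of the proximal point method carries over from linear spaces to spaces of nonpositive curvature. On Hadamard manifolds the exact method was analyzed for convex functions in \cite{FO}, and for monotone vector fields in \cite{LLM}; see \cite{CK} for recent work in Hadamard spaces. Variational inequalities on manifolds go back to N\'emeth \cite{Nemeth} and, for multivalued fields, to Li and Yao \cite{LY}. Two ways of relaxing the proximal subproblem have also been transferred. One admits a residual, bounded in absolute or relative terms as in Rockafellar \cite{Rock}; see \cite{TH,WLLY}. The other replaces the field by its enlargement, a notion due to Burachik, Iusem and Svaiter \cite{BIS} and brought to manifolds by Batista, Bento and Ferreira \cite{BBF}.

Here we deal with the method of Bento, Ferreira and Papa Quiroz \cite{BFP}, which uses both relaxations to solve $0\in X(p)+N_\Omega(p)$. The field $X$ is maximal monotone and defined everywhere, and the set $\Omega$ is closed and convex. Their main result \cite[Theorem~15]{BFP} says that, if the tolerances are summable and a solution exists, then the iterates converge to a solution.\footnote{Statement numbers in \cite{BBF,BFP}, and our comparisons with these papers, refer to the arXiv versions.} Its proof derives a separate recursion for each error criterion and applies a lemma on perturbed recursions \cite{Polyak} to each of them. To identify a cluster point, it uses the calculus and the closedness of enlargements, the closedness of the normal cone, and the fact that enlargements are bounded on bounded sets \cite[Proposition~2.6]{BBF}. This last fact rests in turn on the local boundedness of maximal monotone fields \cite[Lemma~3.6]{LLM}. Recently, Louzeiro, Serra and Vieira \cite{LSV} analyzed relative errors for unconstrained convex minimization, without enlargement or normal cone.

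Our purpose is to prove the whole theorem directly from the definitions. We keep the classical Fej\'er-type outline, also followed in \cite{Rock,BBF,BFP}: the distance to each solution converges, and some cluster point is a solution. Each half is settled by one observation. First, every error term is at most a summable multiple of $1+d^2(p^{k+1},q)+d^2(p^k,p^{k+1})$, where $q$ is a solution. This gives one monotone sequence, with no cases and no auxiliary parameter. Second, there is no need to bound the vectors $u^k$ taken from the enlargement. We divide the defining inequalities by $1+\|u^k\|$ and pass to the limit, and a single test point shows that the limit is not degenerate.

The devices behind these observations are classical. Rescaling by a convergent product is the usual way to handle recursions such as the one in \cite{Polyak}. The normalization is familiar from proofs of the Fritz John multiplier rule \cite{McShane} and from the study of unbounded directions of monotone operators in $\mathbb{R}^n$ \cite[Chapter~12]{RW}. A test point of the same kind appears in \cite[Proposition~2.6]{BBF}. Our contribution is to combine them so that none of the auxiliary theory above is required.

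Section~\ref{sec:prelim} fixes the notation and the definitions. Section~\ref{sec:method} states the method and proves its convergence. Section~\ref{sec:appl} records the consequence for constrained optimization, and Section~\ref{sec:concl} closes the paper.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%
This section contains everything that the convergence proof will use. The geometric facts are standard; see \cite{Sakai}.

\subsection{Notation and terminology}
{\it Throughout, $M$ is a finite-dimensional Hadamard manifold}, with distance $d$ and tangent bundle $TM$. Each exponential map $\exp_p:T_pM\to M$ is a diffeomorphism, the map $(p,q)\mapsto\exp_p^{-1}q$ is continuous from $M\times M$ to $TM$, and $\|\exp_p^{-1}q\|=d(p,q)$. Closed bounded subsets of $M$ are compact. Hence a sequence of tangent vectors with bounded base points and bounded norms has a subsequence converging in $TM$. The comparison law of cosines reads
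\begin{equation}\label{eq:cos}
d^2(z,p)+d^2(z,q)-d^2(p,q)\le 2\left\langle \exp_z^{-1}p,\,\exp_z^{-1}q\right\rangle,\qquad p,q,z\in M.
\end{equation}
The {\it normal cone} of a set $\Omega\subset M$ at $p\in\Omega$ is
\begin{equation}\label{eq:nc}
N_\Omega(p):=\left\{w\in T_pM:\ \langle w,\exp_p^{-1}q\rangle\le0\ \text{ for all } q\in\Omega\right\}.
\end{equation}
A {\it multivalued vector field} $X:M\rightrightarrows TM$ assigns a set $X(p)\subset T_pM$ to each $p\in M$, and $\dom X:=\{p\in M: X(p)\ne\varnothing\}$.

\subsection{Enlargement of Monotone Vector Fields}
\begin{definition}
For $\epsilon\ge0$ and $p\in\dom X$, the enlargement $X^\epsilon(p)$ is the set of all $u\in T_pM$ such that
\begin{equation}\label{eq:enl}
\langle u,\exp_p^{-1}q\rangle+\langle v,\exp_q^{-1}p\rangle\le\epsilon,\qquad q\in\dom X,\quad v\in X(q).
\end{equation}
The field $X$ is monotone if $X(p)\subset X^0(p)$ for all $p\in\dom X$, and maximal monotone if $X(p)=X^0(p)$ for all $p\in\dom X$.
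\end{definition}
These are the definitions of \cite{BBF,BFP}, written without parallel transport. Indeed, the transport $P_{qp}$ along the geodesic from $q$ to $p$ is an isometry taking $\exp_q^{-1}p$ to $-\exp_p^{-1}q$. So the left side of \eqref{eq:enl} equals $-\langle P_{qp}^{-1}u-v,\exp_q^{-1}p\rangle$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inexact Proximal Point Method for Variational Inequalities}\label{sec:method}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Given $X:M\rightrightarrows TM$ and $\Omega\subset M$, the {\it variational inequality problem} asks for a point $p^*\in\Omega$ at which some $v\in X(p^*)$ satisfies
\begin{equation}\label{eq:vip}
\langle v,\exp_{p^*}^{-1}p\rangle\ge0,\qquad p\in\Omega.
\end{equation}
Equivalently, $0\in X(p^*)+N_\Omega(p^*)$. We write $S(X,\Omega)$ for the set of these points. In this section we work under the hypotheses of \cite{BFP}:
\begin{itemize}
\item[{\bf A1.}] $\dom X=M$, and $\Omega$ is closed and convex;
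\item[{\bf A2.}] $X$ is maximal monotone;
\item[{\bf A3.}] $S(X,\Omega)\ne\varnothing$.
\end{itemize}
The parameters of the method are sequences $\{\lambda_k\}$, $\{\epsilon_k\}$, $\{\theta_k\}$ and $\{\sigma_k\}$ of nonnegative numbers such that, for some constants $\hat\lambda$ and $\tilde\lambda$,
\begin{equation}\label{eq:par}
0<\hat\lambda\le\lambda_k\le\tilde\lambda,\qquad\qquad \sum_{k=0}^{\infty}(\epsilon_k+\theta_k+\sigma_k)<+\infty.
\end{equation}

\medskip
\hrule
\begin{algorithm}\label{alg}
{\bf Inexact proximal point method with mixed error tolerance}
\begin{description}
\item[0.] Choose $p^0\in\Omega$ and parameters as in \eqref{eq:par}.
\item[1.] For $k=0,1,\ldots$, find $p^{k+1}\in\Omega$ and $e^{k+1}\in T_{p^{k+1}}M$ with
\begin{gather}
w^{k+1}:=e^{k+1}+\lambda_k\exp^{-1}_{p^{k+1}}p^k\ \in\ X^{\epsilon_k}(p^{k+1})+N_\Omega(p^{k+1}),\label{eq:step}\\
\|e^{k+1}\|\le\theta_k+\sigma_k\,d(p^k,p^{k+1}).\label{eq:err}
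\end{gather}
\end{description}
\end{algorithm}
\hrule
\medskip

Algorithms~1 and~2 of \cite{BFP} use the inclusion \eqref{eq:step} with the criteria $\|e^{k+1}\|\le\theta_k$ and $\|e^{k+1}\|\le\sigma_kd(p^k,p^{k+1})$, respectively. Each criterion implies \eqref{eq:err}, so both algorithms are covered. A step can always be taken: under {\bf A1} and {\bf A2} the exact inclusion $\lambda_k\exp_p^{-1}p^k\in X(p)+N_\Omega(p)$ has a solution $p\in\Omega$, by \cite[Corollary~3.14]{LY}; see \cite[Lemma~3.1]{BBF}. The convergence theorem concerns any given sequence of iterates, and its proof does not use this fact.

\begin{remark}
The convergence theorem of \cite{BFP} is stated under the standing assumption that $\{p^k\}$ is infinite, and so is ours. We allow repeated iterates and omit the stopping test $p^{k+1}=p^k$ used there, since it need not detect a solution. For example, let $M=\Omega=\mathbb{R}$, $X(p)=\{p\}$ and $\epsilon_0=1/4$. Then $0\in X^{\epsilon_0}(1)$, because $q(1-q)\le1/4$ for all $q$. Thus $p^0=p^1=1$ and $e^1=0$ are admissible, although $S(X,\Omega)=\{0\}$.
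\end{remark}

\subsection{Convergence analysis}
We need two lemmas. The first one treats all the errors together.

\begin{lemma}\label{le:dist}
Let $\{p^k\}$ be generated by Algorithm~\ref{alg} and let $q\in S(X,\Omega)$. Then $\{d(p^k,q)\}$ converges and $\sum_k d^2(p^k,p^{k+1})<+\infty$.
\end{lemma}
\begin{proof}
Put $r_k:=d(p^k,q)$ and $s_k:=d(p^k,p^{k+1})$. Take $v\in X(q)$ satisfying \eqref{eq:vip} with $p^*=q$, and $u\in X^{\epsilon_k}(p^{k+1})$ with $w^{k+1}-u\in N_\Omega(p^{k+1})$. By \eqref{eq:nc}, \eqref{eq:enl} and \eqref{eq:vip}, in this order,
\[
\langle w^{k+1},\exp^{-1}_{p^{k+1}}q\rangle\le\langle u,\exp^{-1}_{p^{k+1}}q\rangle\le\epsilon_k-\langle v,\exp_q^{-1}p^{k+1}\rangle\le\epsilon_k.
\]
Hence \eqref{eq:cos}, the definition of $w^{k+1}$ and \eqref{eq:err} give
\begin{equation}\label{eq:basic}
r_{k+1}^2+s_k^2-r_k^2\le\frac{2}{\lambda_k}\left\langle w^{k+1}-e^{k+1},\,\exp^{-1}_{p^{k+1}}q\right\rangle\le\frac{2}{\hat\lambda}\left(\epsilon_k+\theta_kr_{k+1}+\sigma_ks_kr_{k+1}\right).
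\end{equation}
Each of the numbers $1$, $r_{k+1}$ and $s_kr_{k+1}$ is at most $1+r_{k+1}^2+s_k^2$. Therefore, with $a_k:=2(\epsilon_k+\theta_k+\sigma_k)/\hat\lambda$,
\begin{equation}\label{eq:key}
(1-a_k)\left(1+r_{k+1}^2+s_k^2\right)\le1+r_k^2.
\end{equation}
Choose $m$ with $\sum_{j\ge m}a_j\le1/2$. For $k\ge m$, the products $c_k:=\prod_{j=m}^{k-1}(1-a_j)$ are nonincreasing and satisfy $c_k\ge1-\sum_{j\ge m}a_j\ge1/2$. Multiplying \eqref{eq:key} by $c_k$, we get
\[
c_{k+1}(1+r_{k+1}^2)+\tfrac12s_k^2\le c_k(1+r_k^2),\qquad k\ge m.
\]
So the positive sequence $\{c_k(1+r_k^2)\}$ is nonincreasing, and $\sum_ks_k^2<+\infty$ by telescoping. Since $\{c_k\}$ has a positive limit, $\{r_k\}$ converges.
\end{proof}

The second lemma obtains a solution from approximate ones.

\begin{lemma}\label{le:limit}
Let $\{z^k\}\subset\Omega$ be bounded and let $y^k\in X^{\eta_k}(z^k)+N_\Omega(z^k)$, where $0\le\eta_k\to0$ and $\|y^k\|\to0$. Then $\{z^k\}$ has a cluster point in $S(X,\Omega)$.
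\end{lemma}
\begin{proof}
Take $u^k\in X^{\eta_k}(z^k)$ with $y^k-u^k\in N_\Omega(z^k)$, and put $t_k:=1/(1+\|u^k\|)$, so that $t_k+\|t_ku^k\|=1$. Along a subsequence, $t_k\to t\ge0$, $z^k\to\bar p\in\Omega$ and $t_ku^k\to\bar u\in T_{\bar p}M$, with $t+\|\bar u\|=1$. Write \eqref{eq:enl} for $u^k$ and the inequality in \eqref{eq:nc} for $y^k-u^k$, and multiply both by $t_k$. Passing to the limit with $q$ and $v$ fixed, we obtain
\begin{align}
\langle\bar u,\exp_{\bar p}^{-1}q\rangle+t\,\langle v,\exp_q^{-1}\bar p\rangle&\le0,\qquad q\in M,\quad v\in X(q),\label{eq:lim1}\\
\langle\bar u,\exp_{\bar p}^{-1}q\rangle&\ge0,\qquad q\in\Omega.\label{eq:lim2}
\end{align}
Since $\dom X=M$, we may use \eqref{eq:lim1} at $q=\exp_{\bar p}\bar u$. If $t=0$, this gives $1=\|\bar u\|^2\le0$. Hence $t>0$. Now \eqref{eq:lim1} says that $\bar u/t\in X^0(\bar p)=X(\bar p)$, and then \eqref{eq:lim2} says that $\bar p\in S(X,\Omega)$.
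\end{proof}

We can now prove the main result, which contains \cite[Theorem~15]{BFP}.

\begin{theorem}\label{th:main}
Under {\bf A1}--{\bf A3}, every sequence $\{p^k\}$ generated by Algorithm~\ref{alg} converges to a point of $S(X,\Omega)$.
\end{theorem}
\begin{proof}
By {\bf A3} and Lemma~\ref{le:dist}, $\{p^k\}$ is bounded and $d(p^k,p^{k+1})\to0$. Thus \eqref{eq:par}--\eqref{eq:err} yield
\begin{equation}\label{eq:res}
\|w^{k+1}\|\le\theta_k+(\sigma_k+\lambda_k)\,d(p^k,p^{k+1})\longrightarrow0.
\end{equation}
Lemma~\ref{le:limit}, with $z^k=p^{k+1}$, $y^k=w^{k+1}$ and $\eta_k=\epsilon_k$, provides a cluster point $\bar p\in S(X,\Omega)$. By Lemma~\ref{le:dist}, the sequence $\{d(p^k,\bar p)\}$ converges. It has a subsequence tending to zero, so $p^k\to\bar p$.
\end{proof}

\begin{remark}
For $e^k\equiv0$, the proof in \cite{BBF} identifies the cluster point in another way, through the maximal monotonicity of $X+N_\Omega$. That is a sum theorem and is not immediate from the maximality of $X$. The brief argument for it in \cite[Lemma~2.2]{BBF} tests at all $q\in M$, whereas $X+N_\Omega$ has domain $\Omega$. Lemma~\ref{le:limit} avoids the sum theorem by keeping \eqref{eq:lim1} and \eqref{eq:lim2} apart, so that \eqref{eq:lim1} can be tested outside $\Omega$.
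\end{remark}

\begin{remark}
With two small changes, the proof gives Theorem~\ref{th:main} when \eqref{eq:par} is weakened to
\[
\lambda_k\ge\hat\lambda>0,\qquad \sum_k\lambda_k^{-2}=+\infty,\qquad \sum_k(\epsilon_k+\theta_k+\sigma_k^2)<+\infty.
\]
First, use $2\sigma_ks_kr_{k+1}/\hat\lambda\le s_k^2/2+2\sigma_k^2r_{k+1}^2/\hat\lambda^2$ in \eqref{eq:basic}. Then \eqref{eq:key} holds with $s_k^2/2$ in place of $s_k^2$ and with $a_k=2(\epsilon_k+\theta_k)/\hat\lambda+2\sigma_k^2/\hat\lambda^2$, and Lemma~\ref{le:dist} follows as before. Second, $\sum_ks_k^2<+\infty$ and $\sum_k\lambda_k^{-2}=+\infty$ force $\liminf_k\lambda_ks_k=0$. So \eqref{eq:res} holds along a subsequence, and we apply Lemma~\ref{le:limit} to that subsequence. In linear spaces, square summable relative errors were used by Han and He \cite{HH}. The divergence condition on $\{\lambda_k\}$ is that of Br\'ezis and Lions \cite{BL}, and it is also used in \cite{LSV}.
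\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application}\label{sec:appl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%
As in \cite{BFP}, the theorem applies to the minimization of a geodesically convex function $f:M\to\mathbb{R}$ over a closed convex set $\Omega$. The {\it subdifferential} $\partial f(p)$ consists of the $u\in T_pM$ such that $f(q)\ge f(p)+\langle u,\exp_p^{-1}q\rangle$ for all $q\in M$.

\begin{corollary}
If $f$ attains its minimum over $\Omega$, then every sequence generated by Algorithm~\ref{alg} with $X=\partial f$ converges to a minimizer of $f$ over $\Omega$.
\end{corollary}
\begin{proof}
The field $\partial f$ has domain $M$ \cite{FO} and is maximal monotone \cite[Theorem~5.1]{LLM}. If $\delta_\Omega$ is the indicator function of $\Omega$, then $\partial(f+\delta_\Omega)=\partial f+N_\Omega$ on $\Omega$ \cite[Proposition~5.4]{LLM}. Hence $S(\partial f,\Omega)$ is the set of minimizers of $f$ over $\Omega$, and Theorem~\ref{th:main} applies.
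\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:concl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We have reduced the convergence of both algorithms of \cite{BFP} to the inequality \eqref{eq:key} and the limit relations \eqref{eq:lim1} and \eqref{eq:lim2}. The argument also shows what each hypothesis does. The condition $\dom X=M$ excludes $t=0$, maximality places $\bar u/t$ in $X(\bar p)$, and closedness of $\Omega$ keeps $\bar p$ feasible. Convexity of $\Omega$ serves only to guarantee that the steps exist. Finite dimension provides the convergent subsequence in Lemma~\ref{le:limit}, so that step would need a different argument in infinite dimensions.

\end{document}
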